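# A Sharp Overshoot Threshold for the LS-CD Hybrid Conjugate Gradient Method on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LS-CD method of Yang, Luo, and Dai has two safeguards: the LS parameter is capped by the CD parameter, and the Wolfe search may not overshoot. We determine how far they can be relaxed on convex functions with Lipschitz gradient and possibly unbounded level sets. At iteration $k$, allow a relative overshoot $c_1/k$ in the slope and a relative excess $c_2/k$ in the parameter, both truncated at a constant in $(0,1/2]$. Let the Armijo constant be less than $1/2$. In dimension at least three, the function values are guaranteed to tend to the infimum if and only if $c_1+c_2\le1$. Above this threshold, we construct a $C^\infty$ convex function that attains its minimum, and a run whose gradients tend to zero while its values stay away from the minimum. In particular, LS-CD can fail on a convex function with strong Wolfe steps. In two variables, this failure is impossible.

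## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is convex and has a Lipschitz continuous gradient. A conjugate gradient method for (1) computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1),\tag{2}$$

where $\alpha_k>0$ and $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Yang, Luo, and Dai [1] combine the Liu-Storey (LS) parameter [2] with the conjugate descent (CD) parameter [3]:

$$\beta_k^{\rm LS}=-\frac{g_k^Ty_{k-1}}{g_{k-1}^Td_{k-1}},\quad \beta_k^{\rm CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\quad \beta_k^{\text{LS-CD}}=\max\{0,\min\{\beta_k^{\rm LS},\beta_k^{\rm CD}\}\}.\tag{3}$$

For constants $0<\delta<1/2$ and $\delta<\sigma<1$, their steps satisfy

$$f_k-f_{k+1}\ge-\delta\alpha_kg_k^Td_k,\tag{4}$$

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le0.\tag{5}$$

The last inequality forbids overshooting. For functions that are bounded below and have Lipschitz gradient, they prove $\liminf\|g_k\|=0$ without assuming bounded level sets.

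The closest earlier work on the role of (5) is that of Dai and Yuan [4]; see also [5]. They show that the pure CD method can lose the property $\liminf\|g_k\|=0$ when a fixed positive overshoot is allowed. The nonconvex examples of Powell [6] and Diao [7], which cover the Polak-Ribière-Polyak (PRP) method, also keep the gradient away from zero. On the positive side, Gilbert and Nocedal [8] obtain stationarity for nonnegative PRP-type parameters under Wolfe steps, sufficient descent, and bounded level sets. Das Gupta et al. [9] give rates for strongly convex functions and exact searches.

For convex $f$, the natural goal is $f_k\to\inf f$. We call such a run *minimizing*. When the level sets are unbounded, stationarity does not imply this property (Todd [10]), although steepest descent with Armijo steps has it [11]. In the smooth convex line search example of Bolte and Pauwels [12], the iterates fail to converge but the run is still minimizing.

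We show that the method of [1] is always minimizing, and we find how much can be added to its two safeguards before this ends. Relative tolerances $c_1/k$ in (5) and $c_2/k$ in (3) draw on one common budget. Every run is minimizing if $c_1+c_2\le1$ (Theorem 5), and there is a counterexample in $\mathbb R^3$ whenever $c_1+c_2>1$ (Theorem 10). No counterexample exists in the plane (Theorem 6). If the CD cap is removed, failure can occur under (4) and (5) themselves (Theorem 11). All steps in our examples satisfy the sufficient decrease condition (4), so the failure is caused by the directions. We know of no earlier result that locates this threshold.

Section 2 states the relaxed algorithm, Section 3 contains the convergence theorems, and Section 4 constructs the counterexamples.

## 2. Description of Algorithm

**Algorithm 1.**

*Step 0.* Choose $x_0\in\mathbb R^n$ and constants $0<\delta<1/2$, $\delta<\sigma<1$, $0<\varepsilon\le1/2$, and $c_1,c_2\ge0$. For $k\ge1$ put

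$$\eta_k=\min\{\varepsilon,c_1/k\},\qquad\xi_k=\min\{\varepsilon,c_2/k\}.$$

Set $d_0=-g_0$ and $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Take $x_{k+1}=x_k+\alpha_kd_k$ with any $\alpha_k>0$ that satisfies (4) and

$$\sigma g_k^Td_k\le g_{k+1}^Td_k\le-\eta_{k+1}g_k^Td_k.\tag{6}$$

*Step 3.* Take $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$ with any $\beta_{k+1}$ such that

$$\beta_{k+1}^{\text{LS-CD}}\le\beta_{k+1}\le(1+\xi_{k+1})\beta_{k+1}^{\text{LS-CD}}.\tag{7}$$

*Step 4.* Increase $k$ by one and return to Step 1.

The choice $c_1=c_2=0$ gives the method of [1]. If $c_2=0$ and $\varepsilon\le\sigma$, every run is a run of LS-CD with strong Wolfe steps.

We make two assumptions.

**(H2.1)** The function $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable.

**(H2.2)** Its gradient is $L$-Lipschitz on $\{x:f(x)\le f(x_0)\}$.

A zero gradient identifies a minimizer, so we consider only infinite runs with $g_k\ne0$. Put

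$$p_k=\frac{d_k}{-g_k^Td_k},\quad a_k=-g_k^Ts_k,\quad w_k=\frac{g_k}{\|g_k\|^2},\quad\rho_k=g_k^Tp_{k-1},\quad\lambda_k=\frac{\beta_k}{\beta_k^{\rm CD}}.$$

Then $s_k=a_kp_k$, and (6) reads $-\sigma\le\rho_{k+1}\le\eta_{k+1}$. From (2) and (3),

$$d_k=\|g_k\|^2(\lambda_kp_{k-1}-w_k),\qquad-g_k^Td_k=\|g_k\|^2(1-\lambda_k\rho_k).\tag{8}$$

When $\lambda_k\rho_k<1$, let $\omega_k=1/(1-\lambda_k\rho_k)$ and $\theta_k=\lambda_k\omega_k$. Then

$$p_k=\theta_kp_{k-1}-\omega_kw_k,\qquad\omega_k=1+\theta_k\rho_k>0.\tag{9}$$

A *Wolfe run* is an infinite sequence (2) that satisfies $g_k^Td_k<0$, $\beta_k\ge0$, (4), and $-\sigma\le\rho_k\le1$. It is *LS-dominated* if $\beta_k\le M\max\{0,\beta_k^{\rm LS}\}$ for a constant $M$. In that case,

$$\lambda_k\le M\max\Big\{0,\,1-\frac{g_k^Tg_{k-1}}{\|g_k\|^2}\Big\}\le M\frac{\|y_{k-1}\|}{\|g_k\|}.\tag{10}$$

## 3. Global Convergence of Algorithm

**Lemma 2.** *Every infinite run of Algorithm 1 is an LS-dominated Wolfe run, and*

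$$\theta_k\le1+\frac{c_1+c_2}{k}+O(k^{-2}).$$

*Proof.* If $d_{k-1}$ is a descent direction, then $0\le\lambda_k\le1+\xi_k\le3/2$ and $\rho_k\le\eta_k\le1/2$. By (8), $d_k$ is a descent direction. Domination holds with $M=3/2$. Finally,

$$\theta_k\le\frac{1+\xi_k}{1-(1+\xi_k)\eta_k},$$

which gives the stated bound. $\square$

The next lemma uses the auxiliary points $x_k+tp_k$. Similar points are familiar from the analysis of momentum methods [13].

**Lemma 3.** *Assume (H2.1) and (H2.2), and consider a Wolfe run that is not minimizing. Translate the origin so that $\gamma=\lim f_k-f(0)>0$, and let $T=\gamma/2$. Then*

$$\sum_k a_k<\infty,\qquad\|y_k\|^2\le2La_k\quad(k\ge1),\qquad\|p_k\|\to\infty,\qquad g_k^Tx_k\ge\gamma.\tag{11}$$

*Moreover, for $k\ge1$ and $0\le t\le T$,*

$$\|x_k+tp_k\|^2\le\|x_k+t\theta_kp_{k-1}\|^2-\gamma t\omega_k\|w_k\|^2.\tag{12}$$

*Proof.* The values $f_k$ are bounded below, so (4) gives $\sum a_k<\infty$. Convexity gives $g_k^Tx_k\ge f_k-f(0)\ge\gamma$.

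For $k\ge1$, the segment $[x_k,x_{k+1}]$ lies in the open set $\{f<f_0\}$. A sufficiently fine mollification of $f$ has Hessian between $0$ and $LI$ on this segment. Integrating along the segment and passing to the limit gives the Baillon-Haddad inequality $\|y_k\|^2\le Ly_k^Ts_k$. Since

$$y_k^Tp_k=1+\rho_{k+1}\in[1-\sigma,2],$$

we obtain $\|y_k\|^2\le2La_k$ and $\|p_k\|\ge(1-\sigma)/\|y_k\|\to\infty$.

Using (9) and $w_k^Tp_{k-1}=\rho_k\|w_k\|^2$, we have

$$\|x_k+tp_k\|^2=\|x_k+t\theta_kp_{k-1}\|^2-2t\omega_kw_k^Tx_k+t^2\omega_k(2-\omega_k)\|w_k\|^2.$$

Now $w_k^Tx_k\ge\gamma\|w_k\|^2$ and $t(2-\omega_k)\le\gamma$, so (12) follows. $\square$

**Lemma 4.** *Assume (H2.1) and (H2.2). A Wolfe run is minimizing in each of the following cases:*

*(a) $\theta_k\le1$ for all large $k$;*

*(b) the run is LS-dominated and $\theta_k\le1+1/k+O(k^{-2})$.*

*Proof.* Suppose that the run is not minimizing, and use the notation of Lemma 3. Put $\bar\theta_k=\max\{1,\theta_k\}$.

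*Part 1: growth of $p_k$.* Define

$$S_k=\|x_0\|+\sum_{j<k}\|s_j\|,\qquad U_k=\max\{S_k,\|x_k+Tp_k\|\},\qquad V_k=U_k+S_k.$$

Then $T\|p_k\|\le V_k$. The number $m=U_{k-1}+\|s_{k-1}\|$ bounds both $S_k$ and $\|x_k+Tp_{k-1}\|$. By (12),

$$\|x_k+Tp_k\|\le\theta_km+|1-\theta_k|S_k,$$

so $U_k\le\bar\theta_km+(\bar\theta_k-1)S_k$. Therefore

$$V_k\le\bar\theta_k(V_{k-1}+2\|s_{k-1}\|)\le\bar\theta_k(1+2a_{k-1}/T)V_{k-1}.$$

In case (a), $V_k$ is bounded, which contradicts $\|p_k\|\to\infty$.

From now on, assume (b). Then $V_k=O(k)$. By (b) and (9), all large $k$ satisfy

$$\bar\theta_k\le1+\frac2k,\qquad\prod_{j=k+1}^{2k}\bar\theta_j\le3,\qquad\frac{1-\sigma}2\le\omega_k\le3.\tag{13}$$

Call $k$ *inward* if $x_k^Tp_k\le-(T/4)\|p_k\|^2$.

*Part 2: if $k$ is large and inward, then $\|x_l\|\le\|x_k\|$ for $k<l\le2k$.* Set $t_l=0$ and $t_{j-1}=\theta_jt_j+a_{j-1}$ for $j=l,\dots,k+1$. By (11) and (13),

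$$0\le t_j\le3\sum_{i\ge k}a_i\le T/2.$$

Hence (12) gives $\|x_j+t_jp_j\|\le\|x_{j-1}+t_{j-1}p_{j-1}\|$. It follows that $\|x_l\|\le\|x_k+t_kp_k\|$. The last quantity is at most $\|x_k\|$, because $k$ is inward and $t_k\le T/2$.

*Part 3: for all large $k$, the interval $(k,2k]$ contains an inward index.* Suppose that it contains none. For $k<j\le2k$ we then have

$$E_j:=\|x_j+Tp_j\|^2-\|x_j\|^2\ge\tfrac12T^2\|p_j\|^2\ge1,\qquad E_j\le V_j^2=O(k^2).$$

Let $J=\{k+2,\dots,2k\}$, $\kappa=\gamma T(1-\sigma)/2$, and $b_j=4a_{j-1}/T+4/k$. For large $k$, $\sum_Jb_j\le5$. For $j\in J$, inequality (12) gives

$$\begin{aligned}E_j+\kappa\|w_j\|^2&\le\theta_j\Big(E_{j-1}+\big(2Ta_{j-1}+T^2(\theta_j-1)\big)\|p_{j-1}\|^2\Big)\\&\le\theta_j(1+b_j)E_{j-1}.\end{aligned}\tag{14}$$

Since $\theta_j(1+b_j)-1\le2/k+2b_j$, summing (14) yields

$$\sum_J\|w_j\|^2=O(k^2).$$

If $\nu$ indices in $J$ have $\theta_j\le1/2$, then (14) also gives $1\le E_{2k}\le3e^52^{-\nu}E_{k+1}$. Thus $\nu=O(\log k)$, and the set $J'=\{j\in J:\theta_j>1/2\}$ has at least $k/2$ elements.

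For $j\in J'$ we have $\lambda_j=\theta_j/\omega_j\ge1/6$. By (10) and (11), $\|g_j\|^2\le72M^2La_{j-1}$. As $\|w_j\|\|g_j\|=1$, the Cauchy-Schwarz inequality gives

$$\frac{k^2}4\le\sum_{J'}\|w_j\|^2\sum_{J'}\|g_j\|^2\le O(k^2)\sum_{i\ge k}a_i=o(k^2).$$

This is impossible for large $k$.

*Part 4: conclusion.* By Parts 2 and 3, there is an infinite sequence of inward indices along which $\|x_k\|$ does not increase. At these indices, $\|p_k\|\le4\|x_k\|/T$ is bounded. This contradicts (11). $\square$

Case (a) covers steepest descent, CD, and LS-CD under (4) and (5), since these methods have $\lambda_k\le1$ and $\rho_k\le0$.

**Theorem 5.** *Assume (H2.1) and (H2.2). If $c_1+c_2\le1$, then every infinite run of Algorithm 1 satisfies $f_k\to\inf f$.*

*Proof.* Combine Lemma 2 with Lemma 4(b). $\square$

In the plane, no restriction on the tolerances is needed.

**Theorem 6.** *Assume (H2.1) and (H2.2), and let $n=2$. Then every LS-dominated Wolfe run is minimizing. In particular, this holds for Algorithm 1 with any $c_1,c_2$.*

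*Proof.* Suppose otherwise, and use Lemma 3. Let $\hat g_k=g_k/\|g_k\|$, and let $\psi_k$ be the angle between $g_{k-1}$ and $g_k$.

We first show that $\psi_k\to0$. If not, then $\hat g_{k-1}\to v$ and $\hat g_k\to v'\ne v$ along a subsequence. Since $y_{k-1}\to0$, this forces $g_k\to0$ along that subsequence, and hence $\|x_k\|\ge\gamma/\|g_k\|\to\infty$. We may assume that $x_k/\|x_k\|\to e$.

For $k\ge j$, convexity gives $g_j^T(x_k-x_j)\le0$. Therefore $g_j^Te\le0$ for every $j$. On the other hand, for large $k$,

$$g_k^Tx_k>0,\qquad g_{k-1}^Tx_k\ge\gamma-a_{k-1}>0.\tag{15}$$

Thus $v$ and $v'$ are both orthogonal to $e$, and $v'=-v$. Expand the two inner products in (15) in the orthonormal basis $(e,v)$. For large $k$ in the subsequence, both $e$-terms are nonpositive. The first inequality then requires $v^Tx_k<0$, while the second requires $v^Tx_k>0$. This contradiction proves $\psi_k\to0$.

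If $\|g_k\|$ is eventually increasing, then (10) gives $\lambda_k\to0$. Hence $\theta_k\to0$, and Lemma 4(a) gives a contradiction.

Otherwise, take a large $k$ with $\|g_k\|\le\|g_{k-1}\|$. By (10), $\lambda_k\le M(1-\cos\psi_k)$. Because $n=2$,

$$\|p_{k-1}\|\sin\psi_k\le|\hat g_{k-1}^Tp_{k-1}|+|\hat g_k^Tp_{k-1}|\le2/\|g_k\|.$$

By (8), $\|d_k+g_k\|\le\epsilon_k\|g_k\|$ with $\epsilon_k=2M\tan(\psi_k/2)\to0$. The condition $\rho_{k+1}\ge-\sigma$ now gives

$$\|g_{k+1}\|(\cos\psi_{k+1}-\epsilon_k)\le\sigma(1+\epsilon_k)\|g_k\|.$$

So $\|g_{k+1}\|\le\frac12(1+\sigma)\|g_k\|$, and by induction the same holds at every later index. Since $\psi_k\to0$, (10) gives $\lambda_k=0$ for all large $k$. Lemma 4(a) again gives a contradiction. $\square$

## 4. Counterexamples

We write points of $\mathbb R^3$ as $x=(u,\zeta)$ with $u\in\mathbb R^2$. In the examples, $\zeta$ zigzags across the valley of $\zeta^2/2$, so consecutive gradients form obtuse angles and $\beta_k^{\rm LS}>\beta_k^{\rm CD}$. Meanwhile, $u$ escapes to infinity near a level curve above the minimum. We first define the orbit and then fit a convex function to it.

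Say that $z_k\in\mathcal R(r)$ if $z_k>0$ for large $k$ and

$$z_{k+1}/z_k=1+r/k+O(k^{-1-\nu})\quad\text{for some }\nu>0.$$

Then $z_k\sim Ck^r$ with $C>0$, and $z_{k+1}-z_k\sim rCk^{r-1}$ if $r\ne0$. The indices $r$ add under products and subtract under quotients. A convergent series in integer powers of $k^{-1/q}$, with leading term $Ck^r$ and $C>0$, belongs to $\mathcal R(r)$.

We treat two cases together.

**Case A.** Given $c_1+c_2>1$, choose a rational $\tau\in(0,1/2)$ with $1+3\tau<c_1+c_2$. Put

$$r_i=\frac{(1+3\tau)c_i}{c_1+c_2}\quad(i=1,2),\qquad e_k=k^{-1/2-2\tau}.$$

**Case B.** Put $\tau=1$, $r_1=0$, and $e_k=(k+3)/(2k^3)$.

For $k\ge k_0$, with $k_0$ large, define

$$v_k=\big(1,\,k^{-\tau},\,(-1)^{k+1}e_k\big),\qquad\Delta_k=v_{k-1}-v_k,\qquad\chi_k=\frac{\Delta_k^Tv_{k-1}-(r_1/k)\|\Delta_k\|^2}{v_k^Tv_{k-1}},$$

$$W_k=v_{k-1}-(1+\chi_k)v_k=\big(-\chi_k,\,W_k',\,(-1)^kW_k''\big).\tag{16}$$

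Here

$$W_k'=(k-1)^{-\tau}-(1+\chi_k)k^{-\tau},\qquad W_k''=e_{k-1}+(1+\chi_k)e_k.$$

The choice of $\chi_k$ gives

$$\hat\rho_k:=\frac{W_k^Tv_{k-1}}{\|W_k\|^2}=\frac{r_1}k\,\frac{\|\Delta_k\|^2}{\|W_k\|^2}\ge0.\tag{17}$$

The signs $(-1)^k$ cancel in these inner products. As $\tau$ is rational, the scalars in Table 1 are convergent series in powers of some $k^{-1/q}$. Direct expansion gives their leading terms.

*Table 1: Leading terms of the orbit data.*

| Case | $\chi_k$ | $W_k'$ | $W_k''$ | $\lVert W_k\rVert^2$ and $\lVert\Delta_k\rVert^2$ |
|---|---|---|---|---|
| A | $\tau k^{-1-2\tau}$ | $\tau k^{-1-\tau}$ | $2k^{-1/2-2\tau}$ | $4k^{-1-4\tau}$ |
| B | $k^{-3}$ | $k^{-2}$ | $k^{-2}$ | $2k^{-4}$ |

In Case B we also need

$$W_k'=k^{-2}+k^{-3}+O(k^{-4}),\qquad W_k''=k^{-2}+4k^{-3}+O(k^{-4}).$$

These give $W_k^TW_{k-1}/\|W_{k-1}\|^2=-3/k+O(k^{-2})$.

Define $Q_k>0$, up to a constant factor, by

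$$\frac{Q_k}{Q_{k-1}}=\begin{cases}\dfrac{1-\hat\rho_{k-1}}{(1+\chi_{k-1})(1+r_2/k)}&\text{in Case A},\\[3mm]\dfrac1{1+\chi_{k-1}}+\dfrac{W_k^TW_{k-1}}{\|W_{k-1}\|^2}&\text{in Case B}.\end{cases}\tag{18}$$

Then $Q_k\in\mathcal R(-1-3\tau)$ in Case A and $Q_k\in\mathcal R(-3)$ in Case B. In both cases, $\Gamma_k:=Q_k/\|W_k\|^2\in\mathcal R(\tau)$. Fix the constant factor so that $\Gamma_k\sim k^\tau/\tau$.

The orbit is defined by

$$g_k=\Gamma_kW_k=\big(h_k,(-1)^kG_k\big),\qquad d_k=\Gamma_k(1+\chi_k)v_k,\qquad x_k=\big(u_k,(-1)^kG_k\big),\tag{19}$$

where $h_k=(-m_k,N_k)\in\mathbb R^2$, $u_{k_0}=0$, and

$$u_{k+1}=u_k+\ell_k(1,k^{-\tau}),\qquad\ell_k=\frac{G_k+G_{k+1}}{e_k}.$$

**Lemma 7.** *The following statements hold for large $k$.*

*(i) The vectors (19) satisfy the recursions in (2), with $\alpha_k>0$, $g_k^Td_k<0$, and $0\le\rho_k\le\hat\rho_k=(r_1/k)(1+o(1))$. In Case A, $\beta_k=(1+r_2/k)\beta_k^{\text{LS-CD}}$. In Case B, $\beta_k=\beta_k^{\rm LS}>0$.*

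*(ii) The sequences $G_k$, $N_k$, and $m_k/N_k$ decrease to zero, and $\sum a_k<\infty$. With $D=4/\tau$, we have, componentwise,*

$$\begin{aligned}h_k&\sim(-k^{-1-\tau},\,k^{-1}),&h_{k+1}-h_k&\sim\big((1+\tau)k^{-2-\tau},\,-k^{-2}\big),\\u_k&\sim D\Big(\frac{k^{1+\tau}}{1+\tau},\,k\Big),&u_{k+1}-u_k&\sim D(k^\tau,\,1).\end{aligned}\tag{20}$$

*(iii) $2G_ke_{k-1}<Q_k$.*

*Proof.* (i) By construction, $s_k=\ell_kv_k$ is a positive multiple of $d_k$. By (16),

$$d_k=-g_k+\Gamma_kv_{k-1}.\tag{21}$$

The last term equals $\beta_kd_{k-1}$ for some $\beta_k>0$. By (17),

$$-g_k^Td_k=\Gamma_kQ_k(1-\hat\rho_k)>0,\qquad p_k=\frac{1+\chi_k}{Q_k(1-\hat\rho_k)}v_k.\tag{22}$$

Comparing (21) with (8) gives $\lambda_kp_{k-1}=v_{k-1}/Q_k$. Hence

$$\lambda_k=\frac{Q_{k-1}(1-\hat\rho_{k-1})}{Q_k(1+\chi_{k-1})},\qquad\rho_k=\frac{\hat\rho_k}{\lambda_k}.$$

Also,

$$\frac{\beta_k^{\rm LS}}{\beta_k^{\rm CD}}=1-\frac{Q_{k-1}}{Q_k}\,\frac{W_k^TW_{k-1}}{\|W_{k-1}\|^2}.$$

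In Case A, Table 1 shows that $W_k^TW_{k-1}<0$, so $\beta_k^{\text{LS-CD}}=\beta_k^{\rm CD}$. Equation (18) gives $\lambda_k=1+r_2/k$. In Case B, $\hat\rho_k=0$, and (18) gives $\lambda_k=\beta_k^{\rm LS}/\beta_k^{\rm CD}$.

(ii) Table 1 gives $m_k\in\mathcal R(-1-\tau)$ and $N_k\in\mathcal R(-1)$, both with leading coefficient one. The sequence $G_k$ belongs to $\mathcal R(-1/2-\tau)$ in Case A and to $\mathcal R(-1)$ in Case B. Since $W_k''\sim2e_k$, we have $\ell_k\sim4\Gamma_k\sim Dk^\tau$. This proves (20) and the monotonicity statements. By (22), $a_k\sim\ell_kQ_k$, which has order $k^{-1-2\tau}$ in Case A and $k^{-2}$ in Case B.

(iii) We must show that $2W_k''e_{k-1}<\|W_k\|^2$. The left side is $(W_k'')^2(1+O(1/k))$. The right side is at least $(W_k'')^2+(W_k')^2$, and Table 1 gives $k(W_k'/W_k'')^2\to\infty$. $\square$

Next we assign function values. Define $\phi_k$, up to an additive constant, by

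$$\phi_{k+1}-\phi_k=\tfrac12(h_k+h_{k+1})^T(u_{k+1}-u_k),$$

and put $F_k=\phi_k+G_k^2/2$. Then

$$F_k-F_{k+1}=-\tfrac12(g_k+g_{k+1})^Ts_k=\tfrac12a_k(1-\rho_{k+1}).\tag{23}$$

By Lemma 7, $F_k$ and $\phi_k$ converge to the same limit. Choose the constant so that this limit is $\gamma=2/(1+\tau)$. By (20), $h_k^Tu_k\to2\gamma$. The affine functions

$$A_j(u)=\phi_j+h_j^T(u-u_j)$$

therefore satisfy $A_j(0)\to-\gamma$.

**Lemma 8.** *There is $r_0>0$ such that, for all sufficiently large $i$ and $j$,*

$$B_{ij}:=\phi_i-A_j(u_i)\ge r_0\|h_i-h_j\|.$$

*Proof.* Choose $q>1$ with $\kappa_0:=(1+\tau)q^{-\tau}-1>0$. Put $C_{ml}=(h_{m+1}-h_m)^T(u_{l+1}-u_l)$. For large $l,m$ with $1/q\le l/m\le q$, (20) gives

$$C_{ml}=Dm^{-2}\big((1+\tau)(l/m)^\tau-1+o(1)\big)\ge\tfrac12D\kappa_0m^{-2}.$$

By the definition of $\phi_k$,

$$B_{ij}=\sum_{l=j}^{i-1}\Big(\frac{C_{ll}}2+\sum_{m=j}^{l-1}C_{ml}\Big)\quad(i>j),\qquad B_{ij}=\sum_{l=i}^{j-1}\Big(\frac{C_{ll}}2+\sum_{m=l+1}^{j-1}C_{ml}\Big)\quad(i<j).$$

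Suppose that $1/q\le i/j\le q$. Then all these terms are positive, and

$$B_{ij}\ge\tfrac14D\kappa_0\sum l^{-2},\qquad\|h_i-h_j\|\le2\sum l^{-2},$$

where both sums run over $\min\{i,j\}\le l<\max\{i,j\}$. This settles the first range.

Now let $t=i/j\notin[1/q,q]$. As $\min\{i,j\}\to\infty$, (20) and the convergence of $\phi_k$ give, uniformly in $t$,

$$B_{ij}=D\Big(\frac{t^{1+\tau}}{1+\tau}-t+\frac\tau{1+\tau}\Big)+o(1+t^{1+\tau}).$$

The expression in parentheses is positive for $t\ge0$, $t\neq1$. Outside $[1/q,q]$, it is at least a positive constant times $1+t^{1+\tau}$. Thus $B_{ij}$ is bounded away from zero, while $\|h_i-h_j\|\le1$. $\square$

It remains to build $f$ and to reach the orbit by an initial steepest descent step. A convex modification that steers the first line search is also used in [14], for a different method.

**Lemma 9.** *For every sufficiently large $K$, there are a convex $f\in C^\infty(\mathbb R^3)$ and a point $x^\circ$ with the following properties.*

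*(i) The derivatives of $f$ of each positive order are bounded, and $\min f=f(0)=0$.*

*(ii) For $j\ge K$, $f(u,\zeta)=A_j(u)+\zeta^2/2$ near $x_j$. In particular, $f(x_j)=F_j$ and $\nabla f(x_j)=g_j$.*

*(iii) With $p^\circ=v_{K-1}/Q_K$, there is $a>0$ such that*

$$x_K=x^\circ+ap^\circ,\qquad\nabla f(x^\circ)=g^\circ:=-\frac{p^\circ}{\|p^\circ\|^2},\qquad f(x^\circ)-f(x_K)\ge\frac a2.$$

*Proof.* For large $K$, the function

$$\phi(u)=\max\Big\{0,\ \sup_{j\ge K}A_j(u)\Big\}$$

is finite, convex, and Lipschitz. If $\|u-u_i\|\le r_0$ and $i,j\ge K$, Lemma 8 gives

$$A_i(u)-A_j(u)=B_{ij}+(h_i-h_j)^T(u-u_i)\ge0.$$

Also $A_i(u)>0$ there, since $\phi_i\to\gamma$ and $h_i\to0$. Hence $\phi=A_i$ on this disc. Similarly, $A_j(0)\to-\gamma$ gives $\phi=0$ for $\|u\|\le r_0$.

By Lemma 7(iii), we can choose $\bar G>G_K$ with

$$\mu_0:=\frac{(G_K+\bar G)e_{K-1}}{Q_K}<1.$$

Let $H(\zeta)=\zeta^2/2$ for $|\zeta|\le\bar G$, continued linearly with slopes $\pm\bar G$. Put $\Phi(u,\zeta)=\phi(u)+H(\zeta)\ge0$.

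Let $\bar v=(1,(K-1)^{-\tau})$. By (17), $g_K^Tv_{K-1}\ge0$, which means $-h_K^T\bar v\le G_Ke_{K-1}$. For $j\ge K$, the monotonicity in Lemma 7(ii) gives

$$-h_j^T\bar v=N_j\big(m_j/N_j-(K-1)^{-\tau}\big)\le\max\{0,-h_K^T\bar v\}\le G_Ke_{K-1}.$$

Since $H$ is $\bar G$-Lipschitz, it follows that

$$\Phi(x_K-ap^\circ)\le F_K+\mu_0a\qquad(a\ge0).\tag{24}$$

Choose $\mu$ with $\max\{\mu_0,1/2\}<\mu<1$. For $a>0$, put

$$x^\circ=x_K-ap^\circ,\qquad\Lambda(x)=F_K-(1-\mu)a+(g^\circ)^T(x-x_K).$$

By (24), $\Lambda(x^\circ)=F_K+\mu a>\Phi(x^\circ)$. Since $v_l^Tv_{K-1}>0$ for $l\ge K$, we have $(g^\circ)^T(x_j-x_K)\le0$ for $j\ge K$. We may therefore fix $a$ so large that $\Lambda\le-1$ at the origin and at every $x_j$, $j\ge K$.

The function $\max\{\Phi,\Lambda\}$ is convex and globally Lipschitz. For one sufficiently small $r>0$, it equals

- $\zeta^2/2$ on the ball of radius $r$ about $0$;
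- $A_j(u)+\zeta^2/2$ on the ball of radius $r$ about $x_j$, for every $j\ge K$;
- $\Lambda$ on the ball of radius $r$ about $x^\circ$.

Convolve it with an even $C^\infty$ probability density $\varphi$ supported in the ball of radius $r/2$, and subtract $\kappa_1=\frac12\int\zeta^2\varphi$. Call the result $f$. Convolution preserves convexity, and the Lipschitz bound makes the derivatives of each positive order bounded.

Near $0$ and near each $x_j$, the formulas above are unchanged. In particular, $\nabla f(0)=0$, so (i) and (ii) hold. Near $x^\circ$ we have $f=\Lambda-\kappa_1$. Thus $f(x^\circ)-f(x_K)=\mu a-\kappa_1\ge a/2$ if $r$ is small enough. $\square$

**Theorem 10.** *Let the parameters of Algorithm 1 satisfy $c_1+c_2>1$. There is a convex $f\in C^\infty(\mathbb R^3)$, with bounded derivatives of each positive order and $\min f=0$, and a run of Algorithm 1 on $f$ such that*

$$\|g_k\|\to0,\qquad f_k\downarrow\gamma>0.$$

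*Proof.* Use Case A and Lemma 9. We check that $x^\circ,x_K,x_{K+1},\dots$ is a run when $K$ is large. In this sequence, $x_k$ is iterate number $i=k-K+1\le k$.

The first direction is $-g^\circ$, and its normalization is $p^\circ$. Lemma 9(iii) gives (4) for the first step. Its relative overshoot is $g_K^Tp^\circ=\hat\rho_K\ge0$. Consequently, $g_K^Tg^\circ\le0$, and the LS parameter at $x_K$ is at least the CD parameter. The LS-CD direction at $x_K$ is therefore

$$-g_K+\|g_K\|^2p^\circ=-g_K+\Gamma_Kv_{K-1}=d_K.$$

The later directions are given by Lemma 7(i).

For each of $c_1,c_2$, the corresponding $r_1,r_2$ is either zero or strictly smaller. Hence, for large $K$ and all $k\ge K$,

$$\hat\rho_k\le\min\{\varepsilon,\,c_1/k,\,1-2\delta\}\le\eta_i,\qquad r_2/k\le\xi_i.$$

This proves (6) and (7). Together with (23), it also proves (4). Finally, $g_k\to0$ by Lemma 7(ii), and $F_k\downarrow\gamma$. $\square$

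The example extends to $n>3$ by ignoring the extra variables. Theorems 5 and 10 thus give the exact criterion $c_1+c_2\le1$ for every $n\ge3$.

Taking $c_2=0$, $c_1>1$, and $\varepsilon\le\sigma$ shows that the unmodified LS-CD parameter can fail with strong Wolfe steps, for every $0<\delta<1/2$ and $\delta<\sigma<1$. The failing run still satisfies the stationarity conclusion of [1], so that conclusion cannot detect the failure.

Case B shows what happens when the line search of [1] is kept and the CD cap is removed.

**Theorem 11.** *Let $0<\delta<1/2$ and $\delta<\sigma<1$. There is a function with the properties in Theorem 10, and a run of the LS method that satisfies (4) and (5), such that $\beta_k^{\rm LS}>0$, $\|g_k\|\to0$, and $f_k\downarrow1$. Every step of this run is the unique minimizer on its search line.*

*Proof.* Use Case B, where $\gamma=1$ and $\hat\rho_k=0$. Now $g_K^Tg^\circ=0$, so the LS and CD parameters agree at $x_K$. The argument for Theorem 10 shows that $x^\circ,x_K,x_{K+1},\dots$ is an LS run satisfying (4) and (5).

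Each step ends with zero slope, and each direction has a nonzero third component. By Lemma 9(ii), $f$ is strictly convex along the search line near the new iterate. That iterate is therefore the unique minimizer on the line. $\square$

For exact steps, the LS, PRP, and Hestenes-Stiefel parameters coincide. Theorem 11 therefore also applies to the last two and to the nonnegative versions of all three. By Lemma 4(a), steepest descent, CD, and LS-CD always minimize the same function under (4) and (5).

The examples also give a lower bound for problems with bounded level sets.

**Corollary 12.** *For either method in Theorems 10 and 11, with its parameters fixed, there is $C>0$ with the following property. For every $N$, there are a strongly convex $f$ on $\mathbb R^3$ with $1$-Lipschitz gradient and minimizer $x^*$, and $N$ steps of the method, such that*

$$\|x_0-x^*\|\le1,\qquad f(x_N)-f(x^*)\ge C.$$

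*The modulus of strong convexity depends on $N$.*

*Proof.* We use [15, Theorem 4]. For $0\le\mu<L'$, finitely many triples $(x_i,g_i,f_i)$ are interpolated by a $\mu$-strongly convex function with $L'$-Lipschitz gradient if and only if, for all $i,j$,

$$f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2+\mu L'\|x_i-x_j\|^2-2\mu(g_i-g_j)^T(x_i-x_j)}{2(L'-\mu)}.$$

Let $L$ be a Lipschitz constant for the gradient of the example. Take its data at the origin and at the first $N+1$ iterates. The gradients are pairwise distinct: the $G_k$ decrease strictly, each $g_k$ has positive second component, and $g^\circ$ has negative second component.

The inequalities hold for $(\mu,L')=(0,L)$. For $i\ne j$, they therefore hold strictly for $(0,2L)$, and by continuity they hold for $(\mu,2L)$ with some $\mu>0$. The resulting interpolant $\tilde f$ has minimizer $0$ and admits the same $N$ steps.

Replace it by $\tilde f(Rx)/(2LR^2)$ with $R=\|x^\circ\|$. The methods are invariant under this scaling, so the claim holds with $C=\gamma/(2LR^2)$. $\square$

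Thus, above the threshold, no error bound that tends to zero can depend only on $N$, $L$, and $\|x_0-x^*\|$. Our examples use specially chosen starting points and, in Theorem 10, specially chosen admissible steps and parameters. We do not claim that the failure persists under perturbation.
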